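# A Short Proof of the Plug-in Theorem for the Kernel Estimator with Spherical Data

Claude

*Autonomous unpublished manuscript*

**Abstract**

Kernel estimation of a density on the $d$-dimensional unit sphere, $d\ge2$, is considered. Klemelä proved that the plug-in smoothing parameter gives asymptotically the same mean integrated squared error as the asymptotically optimal deterministic one. The theorem assumes a density of even smoothness $s$, a regular kernel of class $s$, and an initial estimator satisfying moment conditions. A short proof is given here. The centred estimator is written as the integral of its derivative with respect to the smoothing parameter, after which one variance bound suffices. Several assumptions turn out to be unnecessary. The required expansion of the bias is derived from spherical means. Short proofs are also given for the accompanying theorems on the Laplace operator and the $L_1$ error.

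**Key words and phrases:** kernel estimator, mean integrated squared error, plug-in method, random smoothing parameter, spherical data, spherical mean.

**AMS subject classifications:** Primary 62G07; secondary 62H11.

## 1 Introduction

A sample of directions is a sample from the sphere $S_d=\{x\in\mathbf R^{d+1}:\|x\|=1\}$. Let $d\ge2$, and let $X_1,\dots,X_n$ be independent with a common density $f$ with respect to the surface measure $\mu$. Write $\rho(x,y)=\arccos(x'y)$, and let $\omega$ be the surface area of $S_{d-1}$.

**Definition 1.1** *For $L:[0,\infty[\to\mathbf R$ and $\kappa>0$, the kernel estimator is*
$$\hat f_n(x,\kappa)=\frac{c(\kappa)}n\sum_{i=1}^nL(\kappa\rho(x,X_i)),\qquad c(\kappa)^{-1}=\int_{S_d}L(\kappa\rho(x,y))\,d\mu(y).$$

Estimators of this kind were studied by Hall, Watson and Cabrera (1987). The present form is that of Klemelä's *Integrated Risk of the Kernel Estimator with Spherical Data*, cited below as [K]; see also Klemelä (2000). The concluding theorem of [K], Theorem 5.1, says that estimating the optimal $\kappa$ from the same sample costs nothing asymptotically. The purpose of this article is to prove that theorem simply.

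The proof in [K] follows Woodroofe (1970) and Nadaraya (1974) and applies the mean value theorem to $\kappa\mapsto\hat f_n(x,\kappa)$. The derivative is then evaluated at a random point, and its fourth moment has to be bounded. This takes a monotone envelope of the kernel, the derivative of $c(\kappa)$, and an expansion of moments in the central limit theorem. The resulting bound is not small, so a further lemma is needed to give a rate for the moments of the estimated parameter.

Here the estimator is centred first. The derivative of a centred kernel sum with respect to $\log\kappa$ is again a centred kernel sum, with kernel $tL'(t)$, and so it obeys the same variance bound. Its integral over a shrinking interval is therefore negligible. None of the tools just listed is needed, and no result of [K] is used.

The idea of treating the estimator as a process in the smoothing parameter is due to Krieger and Pickands (1981); see also Abramson (1982). They used weak convergence to show that consistent initial estimators suffice for estimation at a point. Hall and Marron (1987) studied the derivative of the integrated squared error with respect to the bandwidth. From their results Chernova, Lavancier and Rochet (2018) derived an equivalence in probability on the real line. For other selectors, see Pham Ngoc (2018) on the sphere and Lee, Ryu, Lee and Jeon (2026) on manifolds. Bounding a supremum by the integral of a derivative is of course a classical device.

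In Section 2 the bias is expanded. That section also records one tacit convention of [K] and one correction concerning derivatives of order higher than two. Section 3 treats the Laplace operator, Section 4 the risk with a deterministic parameter, and Section 5 the plug-in method. The proofs are in Sections 6–9. The plug-in theorem needs only Section 6, Lemma 4.1 and Section 9.

Let us fix the integration formula used throughout. Let $\nu_x$ be the uniform probability measure on $T_x=\{\xi\in S_d:\xi\perp x\}$, and put
$$M_\theta f(x)=\int_{T_x}f(x\cos\theta+\xi\sin\theta)\,d\nu_x(\xi),\qquad v(\theta)=\Big(\frac{\sin\theta}\theta\Big)^{d-1}I_{[0,\pi]}(\theta).$$
Polar coordinates around $x$ and the substitution $t=\kappa\theta$ give
$$\int_{S_d}G(\kappa\rho(x,y))f(y)\,d\mu(y)=\omega\kappa^{-d}\int_0^\infty t^{d-1}G(t)\,v(t/\kappa)\,M_{t/\kappa}f(x)\,dt,\tag{1}$$
whenever the left side converges absolutely. Put $\alpha_i(G)=\int_0^\infty t^{i+d-1}G(t)\,dt$. Now $0\le v\le1$ and $v(0+)=1$. Thus, if $\alpha_0(|G|)<\infty$, the case $f=1$ yields
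$$\int_{S_d}|G(\kappa\rho(x,y))|\,d\mu(y)\le\omega\kappa^{-d}\alpha_0(|G|),\qquad\lim_{\kappa\to\infty}\kappa^d\int_{S_d}G(\kappa\rho(x,y))\,d\mu(y)=\omega\alpha_0(G).\tag{2}$$
In particular, if $\alpha_0(|L|)<\infty$ and $\alpha_0(L)\ne0$, then $c(\kappa)$ is defined for large $\kappa$ and
$$c(\kappa)\sim\frac{\kappa^d}{\omega\alpha_0(L)}.\tag{3}$$
Here $\sim$ means that the ratio tends to one.

## 2 The Bias of the Kernel Estimator

The bias is the function
$$B_\kappa=c(\kappa)\int_{S_d}L(\kappa\rho(\cdot,y))f(y)\,d\mu(y)-f.$$

**Definition 2.1** *Let $s\ge0$ be even. A measurable $L$ is a class $s$ kernel if $\alpha_0(|L|)$ and $\alpha_s(|L|)$ are finite, $\alpha_0(L)\ne0$, and $\alpha_{2i}(L)=0$ for $0<i<s/2$.*

The definition in [K] contains one more condition, which is not needed.

For $\xi\in T_x$ put $g_{x,\xi}(\theta)=f(x\cos\theta+\xi\sin\theta)$, and define
$$\tilde D^if(x,\theta)=\int_{T_x}g_{x,\xi}^{(i)}(\theta)\,d\nu_x(\xi),\qquad D^if=\tilde D^if(\cdot,0).\tag{4}$$
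Let $s\ge2$ be even and $1\le p<\infty$. The smoothness class $\mathbf F(s,p)$ of [K] is defined by the following conditions.

- Every $g_{x,\xi}$ is $s$ times continuously differentiable.
- $\|D^if\|_p<\infty$ for $i=0,\dots,s$.
- $\tilde D^sf(\cdot,\theta)$ is bounded in $L_p$ for $\theta\in[0,\pi]$, and tends to $D^sf$ in $L_p$ as $\theta\to0$.

The integrand defining $\tilde D^sf(x,\theta)$ is understood to be integrable over $T_x\times[0,\pi]$ for almost every $x$. This is tacit in [K], where the two integrations are interchanged in the proof of Lemma 2.2.

There are two readings of these conditions. In [K] the derivatives are first introduced as derivatives of $\bar f(y)=f(y/\|y\|)$ along tangent lines. This amounts to replacing $g^{(i)}$ in (4) by
$$g^{[i]}(\theta)=\frac{\partial^i}{\partial h^i}\,g(\theta+\arctan h)\Big|_{h=0}.\tag{5}$$
Lemma 6.1 of [K] then identifies $g^{[i]}$ with $g^{(i)}$. That is correct for $i\le2$, but $g^{[4]}=g^{(4)}-8g''$. In order to lose no generality, $f\in\mathbf F(s,p)$ will mean that the conditions hold *in at least one of the two readings*. In all conclusions $D^if$ has the meaning (4), which is the one that gives the correct bias.

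**Lemma 2.2** *If $f\in\mathbf F(s,p)$, then in $L_p$, as $\theta\downarrow0$,*
$$M_\theta f=f+\sum_{i=1}^{s/2}\frac{\theta^{2i}}{(2i)!}D^{2i}f+o(\theta^s).$$

Write $v(\theta)=\sum_{j\ge0}v_j\theta^{2j}$ on $[0,\pi]$, and define
$$\mathcal D^{2j}f=\sum_{i=1}^j\frac{v_{j-i}}{(2i)!}D^{2i}f,\qquad z=\frac{\alpha_s(L)}{\alpha_0(L)}\,\mathcal D^sf.$$
The next theorem corresponds to Theorem 2.5 of [K].

**Theorem 2.3** *Let $1\le p<\infty$ and $\kappa\to\infty$.*

(i) *If $f\in L_p$ and $L$ is a class $0$ kernel, then $\|B_\kappa\|_p\to0$.*

(ii) *If $s\ge2$ is even, $f\in\mathbf F(s,p)$ and $L$ is a class $s$ kernel, then $\|\kappa^sB_\kappa-z\|_p\to0$.*

Lemma 2.2 and Theorem 2.3 are proved in Section 6. Spherical means are a standard tool in approximation on the sphere (Berens, Butzer and Pawelke, 1968). Once they are introduced, the proof is the dominated convergence argument familiar from the Euclidean case (Parzen, 1962).

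## 3 The Laplace Operator

For $s=2$ the limit $z$ is a multiple of the Laplacian of $f$. Given an orthonormal basis $\eta^1,\dots,\eta^{d+1}$, angular coordinates are defined by
$$y=\sum_{i=1}^{d+1}\eta^i\cos\theta_{i-1}\sin\theta_i\cdots\sin\theta_d,\qquad\theta_0=0.$$
With $\partial_k=\partial/\partial\theta_k$ and $h_k=\sin\theta_{k+1}\cdots\sin\theta_d$, the Laplace operator is
$$\Delta=\sum_{k=1}^dh_k^{-2}\big[\partial_k^2+(k-1)\cot\theta_k\,\partial_k\big].$$

**Theorem 3.1** ([K], Theorem 3.1) *If $\bar f$ and its partial derivatives are differentiable away from the origin, then $D^2f=d^{-1}\Delta f$.*

The proof is in Section 7.

## 4 Variance and Asymptotic Risk

For $G:[0,\infty[\to\mathbf R$, define the centred kernel sum
$$Z_\kappa G(x)=\frac1n\sum_{i=1}^n\big[G(\kappa\rho(x,X_i))-\mathrm E\,G(\kappa\rho(x,X_i))\big],$$
so that
$$\hat f_n(\cdot,\kappa)-f=B_\kappa+c(\kappa)Z_\kappa L.\tag{6}$$
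Put $V=\alpha_0(L^2)/(\omega\alpha_0(L)^2)$.

**Lemma 4.1** *Let $f$ be a density.*

(i) *If $\alpha_0(G^2)<\infty$, then for all $n$ and $\kappa$,*
$$\mathrm E\|Z_\kappa G\|_2^2\le\frac{\omega\alpha_0(G^2)}{n\kappa^d}.$$

(ii) *If $f\in\mathbf F(s,2)$ and $L$ is a class $s$ kernel with $\alpha_0(L^2)<\infty$, then as $\kappa\to\infty$, uniformly in $n$,*
$$\mathrm E\|\hat f_n(\cdot,\kappa)-f\|_2^2=\kappa^{-2s}\big(\|z\|_2^2+o(1)\big)+\frac{\kappa^d}n\big(V+o(1)\big).$$

*Proof.* By independence and Fubini's theorem, for any $y\in S_d$,
$$n\,\mathrm E\|Z_\kappa G\|_2^2=\int_{S_d}G^2(\kappa\rho(x,y))\,d\mu(x)-\|\mathrm E\,G(\kappa\rho(\cdot,X_1))\|_2^2.$$
Thus (i) follows from (2). For (ii), take $G=L$ and multiply by $c(\kappa)^2$. The first term on the right becomes $\kappa^d(V+o(1))$, by (2) and (3). The second becomes $\|f+B_\kappa\|_2^2$, which is bounded by Theorem 2.3. Divide by $n$ and add the squared bias given by Theorem 2.3 (ii). □

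For the $L_1$ error, let $N$ be a standard normal variable, and put $\Phi(t,u)=\mathrm E|t+uN|$ and $w=(Vf)^{1/2}$.

**Theorem 4.2** ([K], Theorem 4.2) *Let $s\ge2$ be even, let $f\in\mathbf F(s,1)$ be a density, and let $L$ be a bounded class $s$ kernel. If $\kappa_n\to\infty$ and $\sigma_n=(\kappa_n^d/n)^{1/2}\to0$, then*
$$\mathrm E\|\hat f_n(\cdot,\kappa_n)-f\|_1=\int_{S_d}\Phi(\kappa_n^{-s}|z|,\sigma_nw)\,d\mu+o(\kappa_n^{-s})+o(\sigma_n).$$

The proof is in Section 8. It follows the normal approximation approach of Devroye and Györfi (1985), but needs no rate in the central limit theorem.

## 5 Empirical Choice of the Smoothing Parameter

Put $\beta=1/(2s+d)$ and $A(L)=2s\omega\alpha_s(L)^2/(d\alpha_0(L^2))$. It is understood that $\alpha_s(L)\ne0$, since otherwise the parameters (7) and (9) below are zero. For $\psi>0$ let
$$\kappa_n^*=(A(L)\psi)^\beta n^\beta.\tag{7}$$
When $\psi=\|\mathcal D^sf\|_2^2$, this minimizes the leading terms in Lemma 4.1 (ii), and that is the choice made in [K]. Here any $\psi>0$ is allowed, which also covers $\mathcal D^sf$ formed from the derivatives (5).

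Let $\hat\psi_n$ be an estimator which is almost surely nonnegative for large $n$ and satisfies
$$\mathrm E\hat\psi_n\to\psi,\qquad\mathrm E|\hat\psi_n-\mathrm E\hat\psi_n|^m=o(n^{-ms\beta}),\quad m=1,2,\dots\tag{8}$$
Let $b_n\to0$, $nb_n\to\infty$ and $\gamma>0$. The plug-in parameter is
$$\hat\kappa_n=\Big[\big(A(L)(\hat\psi_n+b_n)\big)^\beta\wedge n^\gamma\Big]n^\beta.\tag{9}$$
Put $J_1(t)=tL'(t)$, with $J_1(0)=0$. The use of $L'$ means that $L$ is either differentiable or locally absolutely continuous on $]0,\infty[$.

**Theorem 5.1** ([K], Theorem 5.1) *Let $s\ge2$ be even and let $f\in\mathbf F(s,2)$ be a continuous density. Let $L$ be a class $s$ kernel with $\alpha_0(L^2)$ and $\alpha_2(|L'|)$ finite. Suppose that $|L|+|J_1|\le J$ for a bounded decreasing function $J$ with $\alpha_0(J)$ and $\alpha_0(J^2)$ finite. Then, with $\kappa_n^*$, $\hat\psi_n$ and $\hat\kappa_n$ as above,*
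$$\mathrm E\|\hat f_n(\cdot,\hat\kappa_n)-f\|_2^2\sim\mathrm E\|\hat f_n(\cdot,\kappa_n^*)-f\|_2^2.$$

The particular form (9) is unimportant. Theorem 5.1 is a special case of the next result, in which $\hat\kappa_n$ may depend on the sample in any way.

**Theorem 5.2** *Let $s\ge2$ be even and let $f\in\mathbf F(s,2)$ be a density. Let $L$ be a class $s$ kernel, locally absolutely continuous on $]0,\infty[$, with $\alpha_0(L^2)$ and $\alpha_0(J_1^2)$ finite. Let $C,\gamma>0$ and $\kappa_n=Cn^\beta$. Suppose that the random variables $\hat\kappa_n$ satisfy, for some deterministic $k_n\to\infty$ and $\delta_n\to0$,*
$$k_n\le\hat\kappa_n\le n^{\beta+\gamma}\quad\text{almost surely, for large }n,\tag{10}$$
$$P\big(|\hat\kappa_n/\kappa_n-1|>\delta_n\big)=o(n^{-1-d\gamma}).\tag{11}$$
*Then*
$$\mathrm E\|\hat f_n(\cdot,\hat\kappa_n)-\hat f_n(\cdot,\kappa_n)\|_2^2=o(n^{-2s\beta}),\tag{12}$$
*and $\mathrm E\|\hat f_n(\cdot,\hat\kappa_n)-f\|_2^2\sim\mathrm E\|\hat f_n(\cdot,\kappa_n)-f\|_2^2$.*

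Both theorems are proved in Section 9. The proof shows that in Theorem 5.1 the continuity of $f$ and the condition on $\alpha_2(|L'|)$ can be dropped. The envelope $J$ can be replaced by local absolute continuity of $L$ and $\alpha_0(J_1^2)<\infty$. In (8), the exponent $s\beta$ can be replaced by any positive number.

## 6 The Proofs for Section 2

*Proof of Lemma 2.2.* Average Taylor's formula for $g_{x,\xi}$ over $\xi$ to get
$$M_\theta f=\sum_{i=0}^{s-1}\frac{\theta^i}{i!}D^if+\int_0^\theta\frac{(\theta-t)^{s-1}}{(s-1)!}\,\tilde D^sf(\cdot,t)\,dt.$$
The odd terms vanish because $g_{x,-\xi}(\theta)=g_{x,\xi}(-\theta)$. By Minkowski's integral inequality, the last term is $\theta^sD^sf/s!+o(\theta^s)$ in $L_p$. This proves the lemma in the reading (4).

Consider the reading (5). The chain rule gives $g^{[i]}=g^{(i)}+\sum_{j<i}q_{ij}g^{(j)}$ with constants $q_{ij}$. This system is triangular, so $D^if\in L_p$ for $i\le s$. For $i<s$, let $u_i$ solve the linear differential equation $u^{[s]}=0$ with $u_i^{(j)}(0)=\delta_{ij}$, $j<s$. Then $u_i(\theta)=\theta^i/i!-q_{si}\theta^s/s!+o(\theta^s)$. In place of Taylor's formula, use variation of constants:
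$$g(\theta)=\sum_{i<s}g^{(i)}(0)u_i(\theta)+\int_0^\theta u_{s-1}(\theta-t)\,g^{[s]}(t)\,dt.$$
As before, the average over $\xi$ of the last term is $(D^sf+\sum_{i<s}q_{si}D^if)\,\theta^s/s!+o(\theta^s)$ in $L_p$. The terms containing $q_{si}$ cancel, and the same expansion results. □

*Proof of Theorem 2.3.* Put $Q(\theta)=v(\theta)(M_\theta f-f)$. Formula (1), applied to $f$ and to the constant $1$, gives
$$B_\kappa=\omega c(\kappa)\kappa^{-d}\int_0^\infty t^{d-1}L(t)\,Q(t/\kappa)\,dt.\tag{13}$$
By (3), the factor in front of the integral tends to $1/\alpha_0(L)$.

If $(U,\Xi)$ is a uniformly distributed orthonormal pair, then $U\cos\theta+\Xi\sin\theta$ is uniform on $S_d$, because its law is rotation invariant. Jensen's inequality therefore gives $\|M_\theta f\|_p\le\|f\|_p$, and hence $\|Q(\theta)\|_p\le2\|f\|_p$.

(i) As $\theta\to0$, we have $\|M_\theta f-f\|_p\to0$ for continuous $f$. Since the $M_\theta$ are contractions, the same holds for all $f\in L_p$. Apply Minkowski's inequality and dominated convergence to (13).

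(ii) Define $r(\theta)\in L_p$, for all $\theta>0$, by
$$Q(\theta)=\sum_{j=1}^{s/2}\theta^{2j}\mathcal D^{2j}f+\theta^sr(\theta).$$
Multiplying the expansion in Lemma 2.2 by the series of $v$ shows that $\|r(\theta)\|_p\to0$ as $\theta\to0$. Since $Q$ is bounded and the polynomial has degree at most $s$, the norm $\|r(\theta)\|_p$ is bounded on $]0,\infty[$. The lower moments of $L$ vanish, so
$$\kappa^s\int_0^\infty t^{d-1}L(t)Q(t/\kappa)\,dt=\alpha_s(L)\mathcal D^sf+\int_0^\infty t^{s+d-1}L(t)\,r(t/\kappa)\,dt.$$
The last integral tends to zero in $L_p$, by Minkowski's inequality and dominated convergence. □

## 7 Proof of Theorem 3.1

Write $y=\eta^{d+1}\cos\theta_d+\tilde y\sin\theta_d$, where $\tilde y$ is the corresponding parameterization of $S_{d-1}$. By induction on $d$, the vectors $e_k=\partial_ky/h_k$ form an orthonormal basis of $y^\perp$. Also $\Delta y=-d\,y$. This is clear for $d=1$, and the induction step is
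$$\Delta y=-y+(d-1)\cot\theta_d\,(\tilde y\cos\theta_d-\eta^{d+1}\sin\theta_d)-\frac{(d-1)\tilde y}{\sin\theta_d}=-d\,y.$$
Let $H$ be the Hessian of $\bar f$ at $y$. Since $\bar f$ is constant on rays, $y'\nabla\bar f(y)=0$. The chain rule now gives
$$\Delta f(y)=\sum_{k=1}^de_k'He_k+(\Delta y)'\nabla\bar f(y)=\sum_{k=1}^de_k'He_k,\qquad g_{y,\xi}''(0)=\xi'H\xi.$$
By symmetry, the average of $(\xi'e_k)(\xi'e_l)$ over $T_y$ is $\delta_{kl}/d$. Thus the average of $\xi'H\xi$ is $d^{-1}\Delta f(y)$. □

## 8 Proof of Theorem 4.2

Put $Y_n=c(\kappa_n)Z_{\kappa_n}L/\sigma_n$. The variance of $Y_n(x)$ is
$$\tau_n^2(x)=\kappa_n^{-d}c(\kappa_n)^2\int_{S_d}L^2(\kappa_n\rho(x,y))f(y)\,d\mu(y)-\kappa_n^{-d}\big(f(x)+B_{\kappa_n}(x)\big)^2.$$
Apply (3) and Theorem 2.3 (i) to the class $0$ kernels $L^2$ and $L$. The first term tends to $w^2$ in $L_1$, and the second tends to zero in measure. Hence $\|\tau_n\|_2$ is bounded, and every subsequence has a further subsequence along which $\tau_n\to w$ almost everywhere.

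Fix such a subsequence and a point $x$ of convergence. The variable $Y_n(x)$ is a sum of independent centred terms, uniformly bounded by $O(\sigma_n)$. It tends in law to $w(x)N$, by Lindeberg's theorem, or by Chebyshev's inequality if $w(x)=0$. In a Skorokhod representation the convergence also holds in mean, because the variances are bounded. Thus
$$R_n(x):=\sup_{b\in\mathbf R}\big|\mathrm E|b+Y_n(x)|-\Phi(b,w(x))\big|\to0.$$
Since $R_n\le\tau_n+w$, the functions $R_n$ are bounded in $L_2(\mu)$ and so uniformly integrable. Hence $\int R_n\,d\mu\to0$ along the subsequence, and therefore along the whole sequence. By (6),
$$\big|\mathrm E|\hat f_n(\cdot,\kappa_n)-f|-\Phi(\kappa_n^{-s}|z|,\sigma_nw)\big|\le\sigma_nR_n+|B_{\kappa_n}-\kappa_n^{-s}z|.$$
Integrate and use Theorem 2.3 (ii). □

In [K] the value of $\Phi(t,0)$ is taken to be $0$. This makes no difference, because $z=0$ almost everywhere on $\{f=0\}$. Indeed, on each great circle the derivatives of $f$ up to order $s$ vanish at every non-isolated zero, and the isolated zeros are countable. The claim follows by integrating over all great circles.

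## 9 The Proofs for Section 5

*Proof of Theorem 5.2.* Put $a_n=n^{-s\beta}$ and $W_n=[(1-\delta_n)\kappa_n,(1+\delta_n)\kappa_n]$. Both $\kappa_n^{-s}$ and $(\kappa_n^d/n)^{1/2}$ are constant multiples of $a_n$. All $o$ and $O$ terms below are deterministic.

Consider first the event $\hat\kappa_n\in W_n$. For $r\ge0$ and $\kappa\in W_n$,
$$L(\kappa r)-L(\kappa_nr)=\int_{\kappa_n}^\kappa J_1(ur)\,\frac{du}u.$$
Take $r=\rho(x,X_i)$, subtract expectations and average over $i$. Fubini's theorem applies for almost every $x$, by (2) with $G=J_1^2$. Together with (6), this gives
$$\hat f_n(\cdot,\kappa)-\hat f_n(\cdot,\kappa_n)=(B_\kappa-B_{\kappa_n})+\big(c(\kappa)-c(\kappa_n)\big)Z_{\kappa_n}L+c(\kappa)\int_{\kappa_n}^\kappa Z_uJ_1\,\frac{du}u.$$
On $W_n$ the ratio $\kappa/\kappa_n$ tends to one uniformly. Theorem 2.3 (ii) and (3) therefore show that, simultaneously for all $\kappa\in W_n$,
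$$\|\hat f_n(\cdot,\kappa)-\hat f_n(\cdot,\kappa_n)\|_2\le o(a_n)+o(\kappa_n^d)\,\|Z_{\kappa_n}L\|_2+O(\kappa_n^d)\int_{W_n}\|Z_uJ_1\|_2\,\frac{du}u.\tag{14}$$
The right side does not depend on $\kappa$, so the bound may be used at $\kappa=\hat\kappa_n$. By Lemma 4.1 (i), each random norm on the right has root mean square $O((n\kappa_n^d)^{-1/2})=O(\kappa_n^{-d}a_n)$, uniformly in $u\in W_n$. Also $\int_{W_n}du/u=O(\delta_n)$. By Minkowski's inequality, the right side of (14) has root mean square
$$o(a_n)+o(a_n)+O(\delta_na_n)=o(a_n).$$
Thus this event contributes $o(a_n^2)$ to (12).

Consider next the event $\hat\kappa_n\notin W_n$. For every sample, the triangle inequality, (2) and (3) give
$$\|\hat f_n(\cdot,\kappa)\|_2^2\le c(\kappa)^2\omega\kappa^{-d}\alpha_0(L^2)=O(\kappa^d),\qquad\kappa\to\infty.$$
By (10) and (11), this event contributes at most
$$O(n^{d\beta+d\gamma})\,o(n^{-1-d\gamma})=o(n^{d\beta-1})=o(a_n^2).$$
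This proves (12).

Finally, by Lemma 4.1 (ii), $a_n^{-2}\,\mathrm E\|\hat f_n(\cdot,\kappa_n)-f\|_2^2\to C^{-2s}\|z\|_2^2+C^dV>0$. The equivalence of the risks follows from (12) and the triangle inequality for the norm $(\mathrm E\|\cdot\|_2^2)^{1/2}$. □

*Proof of Theorem 5.1.* Let us check the assumptions of Theorem 5.2 with $\kappa_n=\kappa_n^*$. The bound $|J_1|\le J$ shows that $L$ is locally Lipschitz on $]0,\infty[$ and that $\alpha_0(J_1^2)<\infty$. Since $\hat\psi_n\ge0$, condition (10) holds with $k_n=(A(L)nb_n)^\beta\wedge n^{\beta+\gamma}$.

By (8) and Markov's inequality, the event $|\hat\psi_n-\mathrm E\hat\psi_n|>n^{-s\beta/2}$ has probability $o(n^{-ms\beta/2})$ for every $m$. Outside this event,
$$|\hat\psi_n+b_n-\psi|\le\epsilon_n:=n^{-s\beta/2}+|\mathrm E\hat\psi_n-\psi|+|b_n|\to0.$$
For large $n$ the truncation in (9) is then inactive. Since $|t^\beta-1|\le|t-1|$ for $t\ge0$, it follows that $|\hat\kappa_n/\kappa_n^*-1|\le\epsilon_n/\psi$. Taking $m$ large gives (11) with $\delta_n=\epsilon_n/\psi$. □
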